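# Correcting for Label Shift with Black Box Learners Requires Negative Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Black Box Shift Estimation (BBSE) can return negative importance weights, and the standard correction algorithm clips them to zero. We determine the cost of this step and show that no other nonnegative rule avoids it. With $k$ classes, $m$ target samples and a black box of per-class error at most $\gamma\le1/4$, signed weights select between two classifiers with excess risk $\Theta(m^{-1/2})$. For every such confusion matrix we find the minimax excess risk of nonnegative weights up to universal constants. When the errors are balanced across classes, it has the additional term $\min\{\gamma,\sqrt{\gamma k/m}\}$. In the worst case, this term persists for learners that see the raw features, retrain adaptively with nonnegative class weights, and output any classifier they like. As a result, one signed training run on $O(\log k)$ target samples can achieve an accuracy for which polynomially many nonnegative runs need $\Omega(k)$.

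## 1. Introduction

A clinic installs a model that chooses among 1000 diagnoses. The model is right 80% of the time on each one, and spreads its mistakes evenly. Unknown to the clinic, half of the diagnoses never occur locally. After 5000 patients, the clinic estimates the local prevalences with BBSE (Lipton, Wang and Smola, 2018).

The estimates for the 500 absent diagnoses add up to zero on average, with a standard deviation of 0.5%. Many of them are negative, so the correction algorithm of Lipton et al. clips them before retraining. They now add up to 4.6% on average. Clipping improved every estimate that it touched, yet the retrained model will serve a sizeable population that does not exist.

*Would thresholding, shrinkage or maximum likelihood avoid the problem? Would it help to try many weight vectors and inspect the resulting models?* We show that, in the worst case, neither helps. Our contributions are:

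1. The minimax excess risk of nonnegative reweighting, for every confusion matrix with per-class error at most $1/4$ (Theorem 3). Clipping is optimal among nonnegative rules, and can be worse than leaving the weights alone by a factor of order $\sqrt k$.
2. A lower bound against adaptive, improper learners whose number of training runs is exponential in the complexity $\log|\mathcal F|$ of the model class (Theorem 4).
3. A separation of the same kind in the number of source labels, which remains with unlimited target data (Theorem 7).

The three lower bounds share one construction. We hide a set of classes that holds a constant fraction of the probability of all rare classes, although no observation can make any one class likely to belong to it. Nonnegative weights underrepresent this set. Signed weights measure it correctly, because their errors cancel.

## 2. Prior Work

Lipton et al. (2018) bound the Euclidean error of the BBSE weights. Azizzadenesheli et al. (2019) sharpen that bound for a regularized estimator and deduce a bound on excess risk. Garg et al. (2020) bound the Euclidean error of the maximum likelihood weights of Saerens et al. (2002), which are nonnegative by construction. Clipping never increases Euclidean error, so these analyses cannot reveal the effect studied here. The minimax results of Vaz et al. (2019) and Maity et al. (2022) do not concern the sign of the weights.

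The rate for signed weights with a known confusion matrix is standard, and serves as our baseline. It follows from unbiased risk estimation, as used for label noise by Natarajan et al. (2013) and for online label shift by Wu et al. (2021).

The closest lower bound we know is in differential privacy. Abowd et al. (2021) show that positively weighted synthetic data must sacrifice accuracy on either individual counts or their sum. Their queries are known in advance, and a logarithmic loss is both necessary and sufficient. Our queries are the losses of unseen classifiers, and the loss is polynomial in $k$. Jacob and Thiery (2015) show that unbiased estimators cannot in general be converted into nonnegative unbiased ones. We do not require unbiasedness. To our knowledge, no earlier result separates signed from nonnegative weights under label shift.

## 3. Problem setup

There are $k\ge2$ classes, with feature distributions $P_1,\dots,P_k$, source probabilities $p$ and target probabilities $q$. We observe $m$ independent unlabeled target samples. A black box $f$ has confusion matrix $C_{ij}=P_j(f(x)=i)$. We assume:

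- **A.1** The distributions $P_j$ are the same in the source and the target.
- **A.2** Every $p_j$ is positive.
- **A.3** $C_{jj}\ge1-\gamma$ for all $j$, where $0<\gamma\le1/4$.

A.3 is stronger than the invertibility that BBSE needs. It ensures that our lower bounds are not caused by ill-conditioning. Until Section 5 the source sample is unlimited, so $C$ is known.

A classifier $h$ has loss vector $\ell_h\in[0,1]^k$, where $\ell_h(j)=P_j(h(x)\ne j)$. Its excess risk relative to a finite class $\mathcal F$ is
$$\mathcal E(h)=\langle q,\ell_h\rangle-\min_{g\in\mathcal F}\langle q,\ell_g\rangle .$$
We represent importance weights $w$ by the vector $v_j=p_jw_j$, which has the same signs. Weighted risk minimization is then the oracle
$$\mathcal O_{\mathcal F}(v)=\arg\min_{h\in\mathcal F}\langle v,\ell_h\rangle,$$
with ties resolved by a fixed ordering of $\mathcal F$.

Write $v=v_+-v_-$ for the decomposition into positive and negative parts, and $v(D)=\sum_{j\in D}v_j$. The matrix norm $\|\cdot\|$ is the largest $\ell_1$ norm of a column. The letters $c,K,k_0$ denote positive universal constants, which may change between occurrences.

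## 4. Main results

We start with the consequences of A.3 for the inverse confusion matrix. The proof is in Appendix A.

**Lemma 1.** *The matrix $A=C^{-1}$ exists, its columns sum to one, $\|A\|\le2$, and $A_{ii}\ge1$ for all $i$.*

BBSE returns $v=A\hat\mu$, where $\hat\mu$ is the empirical distribution of the target predictions. Let $B$ be $C$ with its diagonal set to zero. Then $(Bq)_i$ is the probability of wrongly predicting class $i$. Define
$$\phi(t)=\min\{t,\sqrt{t/m}\},\qquad \Phi=\max_q\sum_i\phi\big((Bq)_i\big),$$
where $q$ ranges over probability vectors. By Cauchy–Schwarz,
$$\Phi\le\min\{\gamma,\sqrt{\gamma k/m}\}.\tag{1}$$
Call the errors *balanced* if all rows and columns of $B$ sum to $\gamma$. In that case the uniform $q$ gives equality in (1).

**Proposition 2 (Upper bounds).** *For $v=A\hat\mu$ we have $\mathbb E\|v_-\|_1\le3\Phi$, and*
$$\mathbb E\,\mathcal E(\mathcal O_{\mathcal F}(v))\le6\sqrt{\frac{\log(2|\mathcal F|)}m},\qquad 
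\mathbb E\,\mathcal E(\mathcal O_{\mathcal F}(v_+))\le6\sqrt{\frac{\log(2|\mathcal F|)}m}+3\Phi .$$

*Proof.* Comparing the returned classifier with the best one gives
$$\mathcal E(\mathcal O_{\mathcal F}(v))\le2\max_h|\langle v-q,\ell_h\rangle|.\tag{2}$$
For $v_+=v+v_-$, the same comparison adds at most $\|v_-\|_1$ to the right side. Each $\langle v,\ell_h\rangle$ is an average of $m$ independent variables in $[-2,2]$ with mean $\langle q,\ell_h\rangle$. Lemma 9 therefore bounds the expectation of (2) as claimed.

It remains to bound the negative part. Since $Cv=\hat\mu$, we have $C_{ii}v_i=\hat\mu_i-(BA\hat\mu)_i$. This is at least the target sample average of
$$\xi_i=\mathbf 1\{f(x)=i\ne y\}-(BA)_{i,f(x)},$$
where $y$ is the unobserved label. Now $\mathbb E\xi_i=0$ and $|\xi_i|\le3/2$. Moreover $\mathbb E|\xi_i|\le(Bg)_i$, where $g=q+|A|Cq$ and $|A|$ is the entrywise absolute value.

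The first and second moments show that the negative part of this average has expectation at most $\frac12\sqrt{3/2}\,\phi((Bg)_i)$. Finally, $\|g\|_1\le3$ and $\phi(3t)\le3\phi(t)$, so
$$\mathbb E\|v_-\|_1\le\tfrac43\cdot\tfrac12\sqrt{3/2}\cdot3\Phi\le3\Phi.\qquad\square$$

A *weight rule* is a randomized map from the $m$ target predictions to a vector $v$ with $\sum_jv_j=1$. It may depend on $C$. Its *negative mass* is $\sup_q\mathbb E\|v_-\|_1$. Define
$$V(\eta)=\inf_{\text{rules of negative mass}\,\le\,\eta}\ \sup\ \mathbb E\,\mathcal E(\mathcal O_{\mathcal F}(v)).$$
The supremum is over all targets $q$, all problems whose black box has confusion matrix $C$, and all $\mathcal F$ with just **two** members.

**Theorem 3 (The price of nonnegativity).** *For every $C$ satisfying A.3 and every $m\ge1$,*
$$V(\eta)\asymp\begin{cases}m^{-1/2}+\Phi,&0\le\eta\le c\Phi,\\[2pt] m^{-1/2},&\eta\ge3\Phi,\end{cases}$$
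*with universal constants. Clipped and renormalized BBSE attains the first rate. Unclipped BBSE attains the second.*

With balanced errors and $\varepsilon\le c\gamma$, excess risk $\varepsilon$ takes $\Theta(1/\varepsilon^2)$ samples with signed weights, and $\Theta((1+\gamma k)/\varepsilon^2)$ with nonnegative weights. A small amount of negativity does not close the gap.

When the errors are balanced and $m\le k/\gamma$, the first rate is $m^{-1/2}+\gamma$. The rule $v=\hat\mu$ already achieves this, because $\|Cq-q\|_1\le2\gamma$. In this range, no nonnegative rule gains more than a constant factor from knowing the confusion matrix. At the other extreme, if all mistakes go to a bounded number of classes, then $\Phi=O(m^{-1/2})$ and clipping does not change the rate.

A weight rule sees only hard predictions and trains only once. We now remove both restrictions. A *$T$-call nonnegative learner* knows the source distribution and sees the raw target features. It accesses $\mathcal F$ by adaptively submitting up to $T$ vectors $v\ge0$, each time receiving the entire function $\mathcal O_{\mathcal F}(v)$. It then outputs any classifier $\hat h$, possibly outside $\mathcal F$.

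**Theorem 4 (Retraining does not help).** *Let $k\ge k_0$, $0<\gamma\le1/4$, $1\le m\le k^3$ and $1\le T\le e^{ck}$. There is a source distribution with uniform labels, whose Bayes classifier $f$ satisfies A.3, with the following property. For every $T$-call nonnegative learner there are a target $q$ and a class $\mathcal F\ni f$ such that $\log|\mathcal F|\le K\log(2T)$ and*
$$\mathbb E\,\mathcal E(\hat h)\ge c\min\{\gamma,\sqrt{\gamma k/m}\}.$$

On the same problems, Proposition 2 shows that one signed call has excess risk $O(\sqrt{\log(2T)/m})$. Take $\gamma=1/4$ and $T$ polynomial in $k$. To reach a small constant excess risk, the signed call needs $O(\log k)$ samples, while nonnegative learners need $\Omega(k)$.

The theorem covers maximum likelihood with exact posteriors, searches over regularization strengths, ensembles, and schemes that use each retrained model as the next black box.

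### Hiding a set of classes

Fix $\delta=2^{-12}$. Given a set $R$ of rare classes, draw independent levels $J_i\in\{0,1,2\}$, $i\in R$, with probabilities $(1-2\delta,\delta,\delta)$. The hidden set is
$$H=\{i\in R:J_i=1\}.$$
An observation can point decisively to the lowest or the highest level. With suitable spacing, it can never point to the middle one.

**Lemma 5.** *If the likelihoods of an observation under the three levels satisfy $L_1^2\le eL_0L_2$, then the posterior probability of level 1 is at most $1/64$.*

*Proof.* The posterior $(\rho_0,\rho_1,\rho_2)$ satisfies
$$\rho_1^2\le\frac{e\delta}{1-2\delta}\rho_0\rho_2\le4\delta\rho_0\rho_2\le\delta.\qquad\square$$

We obtain this condition by spacing the levels geometrically. Let $M\ge2m$, $\lambda_i\ge0$ and $0\le a_i\le\min\{\lambda_i,\sqrt{\lambda_i/M}\}$. With the convention $0/0=0$, set
$$\theta_i=0,\quad a_i,\quad 2a_i+a_i^2/\lambda_i\qquad\text{for } J_i=0,1,2\text{ respectively}.\tag{3}$$
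In particular $\theta_i\le3a_i$.

**Lemma 6.** *Let $\nu_\theta$ be a measure of total mass $Z\ge1$ on a finite set containing disjoint blocks indexed by $R$. Suppose that on block $i$ it equals $\lambda_i+\theta_i$ times a fixed probability distribution, and that elsewhere it does not depend on $\theta$. Given the levels, draw $x_1,x_2,\dots$ independently from $\nu_\theta/Z$, and independently draw $N\sim\mathrm{Poisson}(MZ)$. Let $\mathcal D=(N,x_1,\dots,x_N)$.*

*Then $\mathbb P(N<m)\le4/M$. Given $\mathcal D$, the levels are independent and $\mathbb P(i\in H\mid\mathcal D)\le1/64$.*

*Proof.* The first claim is Chebyshev's inequality. Let $N_i$ count the observations in block $i$. Up to a factor that does not depend on the levels, the likelihood of $\mathcal D$ is
$$\prod_{i\in R}e^{-M(\lambda_i+\theta_i)}(\lambda_i+\theta_i)^{N_i}.$$
So the posterior is a product. If $a_i=0$, the posterior of $J_i$ equals its prior. Otherwise the three values of $\lambda_i+\theta_i$ form a geometric progression, and $L_1^2/(L_0L_2)=\exp(Ma_i^2/\lambda_i)\le e$ for every $N_i$. Apply Lemma 5. $\square$

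### Proof of Theorem 3

The upper bounds follow from Proposition 2, since rescaling $v_+$ does not affect the oracle.

For the lower bounds, any $\Delta\in[-1,1]^k$ can be realized as $\ell_{h_1}-\ell_{h_0}$. Let $x=(\hat y,z_0,z_1)$, with $f(x)=\hat y$ distributed according to $C$. Let $h_0(x)=z_0$ and $h_1(x)=z_1$ be wrong with the class-conditional probabilities $\Delta_-$ and $\Delta_+$.

**The term $m^{-1/2}$.** Take $\Delta=e_1-e_2$ and $q=(\frac12\pm\varepsilon,\frac12\mp\varepsilon,0,\dots,0)$, with $\varepsilon=1/(8\sqrt m)$. Even with labels, the two sample distributions have KL divergence at most $16m\varepsilon^2=1/4$. By Pinsker's inequality, under one of the targets the wrong classifier is selected with probability at least $1/4$. This costs $2\varepsilon$, so $V(\eta)\ge1/(16\sqrt m)$ for all $\eta$.

We may now assume that $\Phi\sqrt m$ exceeds a large universal constant.

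**Choosing the rare classes.** Let $q^\circ$ attain $\Phi$, and put $b^\circ=Bq^\circ$. For a set $R$ of classes, define
$$b_i=\sum_{j\notin R}B_{ij}q_j^\circ,\qquad a_i=\tfrac14\phi(b_i),\qquad S=\sum_{i\in R}a_i,\qquad W=\sum_{\substack{i,j\in R\\ i\ne j}}a_j|A_{ij}|.$$
Include each class in $R$ independently with probability $\kappa=\delta/12$. Because $B_{ii}=0$, the variable $b_i$ is independent of the event $i\in R$. It lies in $[0,b_i^\circ]$ and has mean $(1-\kappa)b_i^\circ$. The concave function $\phi$ lies above its chord on this interval, so
$$\mathbb ES\ge\kappa(1-\kappa)\Phi/4.$$
Lemma 1 gives $\sum_{i\ne j}|A_{ij}|\le1$, so $\mathbb EW\le\kappa^2\Phi/4$. Hence $\mathbb E(S-3W/\delta)\ge\kappa\Phi/8$, and we can fix $R$ with
$$S\ge\delta\Phi/96,\qquad 3W\le\delta S.\tag{4}$$
Since $\sum_ib_i\le1/4$, we also have $S\le1/16$ and $\sum_ia_i^2\le1/(64m)$.

**Constructing the target.** As $S>0$, we may define $u$ to be $q^\circ$ conditioned on the complement of $R$. Put
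$$z=\sum_{j\in R}3a_j(Ae_j)_-,\qquad\lambda=C(u+z),\qquad M=16m.$$
Then $\lambda_i\ge b_i$ on $R$, so we may draw $\theta$ as in (3). Extend it by zero outside $R$, and set
$$\tilde q=u+z+A\theta=u+\sum_{j\in R}\big(\theta_jAe_j+3a_j(Ae_j)_-\big).$$
The $i$th entry of the $j$th summand lies in $[0,3a_j|A_{ij}|]$, and equals $A_{jj}\theta_j$ when $i=j$. Thus $\tilde q\ge0$, and its total mass $Z$ lies in $[1,1+6S]\subset[1,2]$.

The target is $q=\tilde q/Z$. Because $C\tilde q=\lambda+\theta$, Lemma 6 applies to the predictions, with singleton blocks.

**The target prefers $h_1$.** Let
$$\psi=\tfrac18\mathbf 1_R-\mathbf 1_H,\qquad\zeta=\delta S/32,\qquad\Delta=\psi+\zeta\mathbf 1 .$$
For $i\in R$,
$$\mathbb E[\theta_i\psi_i]\le\delta a_i\left(-\tfrac78+\tfrac38\right)=-\delta a_i/2,\qquad|\theta_i\psi_i|\le a_i.\tag{5}$$
Since $1\le A_{ii}\le2$, the sum $X=\sum_{i\in R}A_{ii}\theta_i\psi_i$ has mean at most $-\delta S/2$ and variance at most $1/(16m)$. Chebyshev's inequality gives
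$$\mathbb P(X>-\delta S/4)\le\frac1{\delta^2S^2m}\le\frac18,$$
where the last step uses (4) and the assumption on $\Phi\sqrt m$.

Off this event, (4) gives $\langle\tilde q,\psi\rangle\le X+3W/8\le-\delta S/8$. Therefore $\langle q,\Delta\rangle\le-\zeta$, and $h_1$ is better than $h_0$ by at least $\zeta$.

**The rule prefers $h_0$.** On $\{N\ge m\}$, the vector $v$ is determined by $\mathcal D$ and the rule's random seed. Given these, Lemma 6 bounds the expectation of $v_+(H)$ by $v_+(R)/64$. By Markov's inequality, $\langle v_+,\psi\rangle\ge0$ with conditional probability at least $7/8$. Its unconditional probability is thus at least $\frac78\cdot\frac34$.

If $\eta\le c\Phi$ with $c$ small enough, then (4) and Markov's inequality give $\|v_-\|_1<\zeta$ with probability at least $7/8$. When both events hold,
$$\langle v,\Delta\rangle\ge\langle v_+,\psi\rangle-\|v_-\|_1+\zeta>0,$$
and the oracle returns $h_0$.

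The excess risk is therefore at least $\zeta$ with probability at least $\frac{21}{32}-\frac18-\frac18>\frac14$. Some fixed choice of levels has expected excess risk at least $\zeta/4\ge c\Phi$. $\square$

### Proof of Theorem 4

We construct a good classifier $h^*$ that nonnegative weights almost never retrieve. We then show that a learner that does not retrieve it cannot match it.

**The source.** Put $r=\lfloor(k-1)/2\rfloor$ and
$$\beta=\frac1{32},\qquad M=\frac{4m}{\delta^2},\qquad b=\frac{\delta^5\gamma}r,\qquad a=\min\Big\{b,\sqrt{\frac b{9M}}\Big\}.$$
For large $k_0$ we have $r\ge1/\delta$ and $m\le27r^3$. Hence $9Mb\le243\delta^3r^2\le\delta^2r^2$. It follows that
$$b/r\le\delta a,\qquad ra\ge c\min\{\gamma,\sqrt{\gamma k/m}\}.\tag{6}$$

The classes are the rare classes $R=\{1,\dots,r\}$, a competitor labeled $0$, and $r$ background classes. If $k$ is even, there is also one idle class. Each $j\in R$ has two feature points, $x_j$ and $x_j'$, with the following probabilities.

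| Class | Mass at $x_j$ | Mass at $x_j'$ |
|---|---|---|
| rare class $j$ | $\beta$ | $1-\beta$ |
| competitor | $0$ | $a/2$ |
| each background class | $\beta b$ | $(1-\beta)b-a/2$ |
| any other class | $0$ | $0$ |

Each class outside $R$ puts its remaining mass on a private point. Under uniform labels, the Bayes classifier $f$ predicts $j$ at $x_j$ and $x_j'$, and is correct at the private points. Its error on each class is at most $rb\le\gamma$.

**The target.** Draw $\theta$ from (3) with $\lambda_j=b$ and $a_j=a$. Let $\tilde q$ give mass $\theta_j$ to rare class $j$, mass $1$ to the competitor, mass $1/r$ to each background class, and none to the idle class. Its total mass $Z$ lies in $[2,3]$. Set $q=\tilde q/Z$.

Under $\tilde q$, the points $x_j$ and $x_j'$ have masses $\beta(b+\theta_j)$ and $(1-\beta)(b+\theta_j)$. So Lemma 6 applies with blocks $\{x_j,x_j'\}$.

**The model class.** All of the following classifiers are correct at the private points.

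- The reference classifier $h_{\rm ref}$ predicts $0$ at every $x_j$ and $x_j'$.
- The hidden classifier $h^*$ predicts $j$ at both points if $j\in H$, and $0$ at both otherwise.
- For $D\subseteq R$, the decoy $h_D$ predicts $j$ at every $x_j$. At $x_j'$ it predicts $j$ if $j\in D$, and $0$ otherwise.

Let $\Gamma_v(h)=\langle v,\ell_{h_{\rm ref}}-\ell_h\rangle$ be the gain over the reference. From the table,
$$\Gamma_v(h^*)=v(H)-\tfrac a2v_0|H|,\qquad\Gamma_v(h_D)=\beta v(R)+(1-\beta)v(D)-\tfrac a2v_0|D|.\tag{7}$$

Set $d=\lceil\log(T/\delta^2)/(2\delta)\rceil$ and $G=4d/\delta$. The hypotheses on $k$ and $T$ ensure $G\le r$. Divide $R$ into $G$ groups of size at most $2r/G$.

Let $\mathcal F_0$ consist of $f$ and all $h_D$ for which $D$ is a union of $d$ groups. Each such $D$ has $|D|\le\delta r/2$, and $\mathcal F_0$ does not depend on the levels. Form $\mathcal F$ by appending $h^*$ as the last member. Then $|\mathcal F|\le(4e/\delta)^d+2$, as required.

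**Nonnegative calls miss $h^*$.** Fix $v\ge0$. Let $\tau$ be its $d$th largest coordinate on $R$, and put $v_j'=\min\{v_j,\tau\}$. Choose a union $D$ of $d$ groups that contains the $d$ largest coordinates. If $|H|\ge\delta r/2$, then (7) gives
$$\begin{aligned}\Gamma_v(h^*)-\Gamma_v(h_D)&\le\sum_{j\in D}v_j(\mathbf 1_H(j)-1)+\sum_{j\in R\setminus D}v_j(\mathbf 1_H(j)-\beta)\\&\le\sum_{j\in R}v_j'(\mathbf 1_H(j)-\beta).\end{aligned}\tag{8}$$
In that case, the oracles for $\mathcal F$ and $\mathcal F_0$ agree unless the last sum is positive.

On $\{N\ge m\}$, simulate the learner with the same sample and seed, but with the oracle for $\mathcal F_0$. Call its output $\hat h_0$. On $\{N<m\}$, put $\hat h_0=h_{\rm ref}$.

Given $\mathcal D$ and the seed, all simulated queries are fixed, and the indicators in (8) are independent with means at most $\beta/2$. If $\tau=0$, the last sum in (8) is zero. Otherwise,
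$$\frac{(\sum_j v_j')^2}{\sum_j(v_j')^2}\ge\frac{\sum_j v_j'}{\tau}\ge d.$$
By Lemma 9, the sum is positive with probability at most $e^{-2(\beta/2)^2d}=e^{-2\delta d}\le\delta^2/T$.

We also have $\mathbb P(N<m)\le\delta^2$, and $\mathbb P(|H|<\delta r/2)\le\delta^2$ for large $k_0$. The real and simulated runs coincide until the oracles first disagree. A union bound over the simulated queries therefore gives
$$\mathbb P(\hat h\ne\hat h_0)\le3\delta^2.\tag{9}$$

**The learner cannot match $h^*$.** By (7), $\mathbb E\,\Gamma_{\tilde q}(h^*)=\delta ra/2$.

Now consider any classifier $h$. It gains nothing at the private points. At $x_j$ it gains at most $\beta\max\{\theta_j,b/r\}$. At $x_j'$, only the prediction $j$ can give a positive gain, since $b/r\le a/2$. Using (6),
$$\Gamma_{\tilde q}(h)\le U(h):=\sum_{j\in R}\Big[\beta\theta_j+\beta\delta a+\mathbf 1\{h(x_j')=j\}(\theta_j-a/2)\Big].$$

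Let $\bar\theta_j=\mathbb E[\theta_j\mid\mathcal D]$, and let $L_0,L_1,L_2$ be the Poisson probability functions of the block count $N_j$ under the three levels. If level $J$ has value $\theta$, then
$$\sum_nL_J(n)^2/L_0(n)=e^{M\theta^2/b}\le e,$$
because $\theta\le3a$. Bayes' rule and Minkowski's inequality give
$$\mathbb E\bar\theta_j^2\le\sum_n\frac{\delta^2a^2(L_1(n)+3L_2(n))^2}{(1-2\delta)L_0(n)}\le\frac{16e\,\delta^2a^2}{1-2\delta}\le50\delta^2a^2.$$
Since $\hat h_0$ is determined by $\mathcal D$ and the seed,
$$\mathbb E\big[\mathbf 1\{\hat h_0(x_j')=j\}(\theta_j-a/2)\big]\le\mathbb E(\bar\theta_j-a/2)_+\le\frac{\mathbb E\bar\theta_j^2}{2a}\le25\delta^2a.$$

We have $\mathbb E\theta_j\le4\delta a$, and the values of $U$ at two classifiers differ by at most $3ra$. Together with (9), this yields
$$\mathbb E\,\Gamma_{\tilde q}(\hat h)\le\delta ra(5\beta+25\delta+9\delta)\le\delta ra/4.$$
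Hence
$$\mathbb E[Z\,\mathcal E(\hat h)]\ge\mathbb E[\Gamma_{\tilde q}(h^*)-\Gamma_{\tilde q}(\hat h)]\ge\delta ra/4.$$
The mass $Z\le3$ depends only on the levels, so some fixed choice of levels has $\mathbb E\,\mathcal E(\hat h)\ge\delta ra/12$. Now apply (6). $\square$

## 5. Application of the results

### 5.1 Correction with an estimated confusion matrix

Suppose now that $C$ is unknown. We have $s$ held-out examples per class, $n=ks$ in total, with empirical confusion matrix $\hat C$. Weight rules may use the labeled held-out predictions, but not $C$.

Let BBSE return $v=\hat C^{-1}\hat\mu$ if every $\hat C_{jj}\ge2/3$, and the uniform vector otherwise. Write $\chi=\sqrt k\|q\|_2$. This is the root mean square of the true importance weights for a uniform source.

**Theorem 7 (Finite source samples).**

*(a) Unclipped BBSE has expected excess risk at most*
$$K\Big(\frac1{\sqrt m}+\frac\chi{\sqrt n}\Big)\sqrt{\log(2|\mathcal F|)}+\frac{K\chi k}n+ke^{-s/72}.$$
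*Clipping adds at most $K\min\{\gamma,\sqrt{\gamma k/m}+\chi\sqrt{\gamma k/n}\}$ to this bound. Both statements also hold for empirical risk minimization on an independent sample of $s$ examples per class.*

*(b) Let $k\ge k_0$, and let $m$ be arbitrary. For every nonnegative rule, there is a problem satisfying A.1–A.3, with $\chi\le2$ and $|\mathcal F|=2$, on which*
$$\mathbb E\,\mathcal E(\mathcal O_{\mathcal F}(v))\ge c\min\{\gamma,\sqrt{\gamma k/n}\}.$$

The proof is in Appendix A. For a uniform source, the sample size condition in Theorem 3 of Lipton et al. implies $n>80k^2\log n$. Under that condition the last two terms in (a) are absorbed by the first. For bounded $\chi$, the unclipped rate then has no explicit dependence on $k$, whereas nonnegative rules pay for $k$ in the source sample as well.

### 5.2 Correction by relabeling

Lipton et al. clip because a negatively weighted unbounded loss can diverge. For the zero-one loss, a familiar symmetry (see Ghosh et al., 2017) removes the negative weights without changing the minimizers.

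**Proposition 8.** *Replace each example $(x,y)$ of weight $-\omega<0$ by the $k-1$ examples $(x,y')$, $y'\ne y$, each of weight $\omega$. The weighted zero-one risk changes by a constant that does not depend on the classifier.*

*Proof.* $\sum_{y'\ne y}\mathbf 1\{h(x)\ne y'\}=k-1-\mathbf 1\{h(x)\ne y\}$. $\square$

So the signed rate is available from a risk minimizer that accepts only nonnegative weights. On the problems of Theorem 4, when $\log(2T)\le c\min\{\gamma^2m,\gamma k\}$, one training run on deliberately mislabeled data beats $T$ runs on correctly labeled, class-reweighted data.

## 6. Discussion

**Which shifts are hard.** Our hard targets have many classes that are absent or very rare. This is the usual situation when a large label set is deployed in a narrow domain. If all prevalences are well above their estimation errors, BBSE rarely returns a negative weight.

**Why black box access matters.** A learner that knows every loss vector in $\mathcal F$ can project $A\hat\mu$ onto the simplex in the seminorm $\max_h|\langle\cdot,\ell_h\rangle|$. Since $q$ is feasible, this at most doubles the bound (2). Good nonnegative weights therefore exist. Theorem 4 shows that nonnegative training runs cannot find them efficiently.

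**Limitations.** The lower bounds concern worst-case rates, and their constants are small and not optimized. They apply to class weights, and not to weights that also depend on $x$. The upper bounds use bounded losses and a class of controlled complexity. For flexible models with surrogate losses, negative weights can cause overfitting (Kiryo et al., 2017).

**Future work.** It remains to find the analogue of $\Phi$ for an arbitrary invertible confusion matrix, and for a given soft predictor.

## Appendix A. Proofs

*Proof of Lemma 1.* Since $\|I-C\|\le2\gamma\le1/2$, the Neumann series shows that $A$ exists and $\|A\|\le2$. From $\mathbf 1^\top C=\mathbf 1^\top$ we get $\mathbf 1^\top A=\mathbf 1^\top$.

Fix $i$, and let $l$ maximize $|A_{il}|$. The identity $AC=I$ gives
$$\big|\mathbf 1\{i=l\}-A_{il}C_{ll}\big|\le|A_{il}|(1-C_{ll})<|A_{il}|C_{ll}.$$
This forces $l=i$ and $A_{ii}>0$. Then $1=\sum_jA_{ij}C_{ji}\le A_{ii}$. $\square$

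*Proof of Theorem 7(a).* By Lemma 9, every $\hat C_{jj}\ge2/3$ except with probability $ke^{-s/72}$. On the exceptional event we bound the excess risk by one. Otherwise $\|\hat C^{-1}\|\le3$. With $E=\hat C-C$, the identity $\hat C^{-1}=A-\hat C^{-1}EA$ gives
$$v-q=\hat C^{-1}(\hat\mu-Cq)-AEq+\hat C^{-1}EAEq.$$
Insert this into (2). By Lemma 9, applied conditionally on $\hat C$, the first term contributes at most $K\sqrt{\log(2|\mathcal F|)/m}$. By the same lemma, the second contributes at most $K\|q\|_2\sqrt{\log(2|\mathcal F|)/s}$. Note that $\|q\|_2/\sqrt s=\chi/\sqrt n$.

**The remainder.** The columns $E_j$ are independent. Each is an average of $s$ independent centered vectors of $\ell_1$ norm at most 2. Expanding the fourth moments gives
$$\mathbb E\|E_j\|_2^4\le K/s^2,\qquad \mathbb E\|AE_j\|_2^4\le K/s^2.$$
Write $EAEq=\sum_{i,j}Y_{ij}$, where $Y_{ij}=q_j(AE_j)_iE_i$. Two off-diagonal terms are orthogonal in expectation unless they have the same unordered pair of indices. Therefore
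$$\mathbb E\Big\|\sum_{i\ne j}Y_{ij}\Big\|_2^2\le2\sum_{i\ne j}q_j^2\,\mathbb E(AE_j)_i^2\;\mathbb E\|E_i\|_2^2\le K\|q\|_2^2/s^2.$$
The diagonal terms are independent, with $\mathbb E\|Y_{jj}\|_2^2\le Kq_j^2/s^2$. In $\mathbb EY_{jj}$, only products involving the same sample survive, so $\|\mathbb EY_{jj}\|_1\le8q_j/s$. Using $\|\cdot\|_1\le\sqrt k\|\cdot\|_2$ and $\chi\ge1$, we obtain
$$\mathbb E\|EAEq\|_1\le8/s+K\chi/s\le K\chi k/n.$$

**Clipping.** Let $\bar q\ge0$ be the empirical distribution of the unobserved target labels. Off the exceptional event,
$$\|v_-\|_1\le\|v-\bar q\|_1\le3\|\hat\mu-C\bar q\|_1+3\|E\bar q\|_1.$$
Given $y$, the vector $e_{f(x)}-Ce_y$ is centered. Its expected $\ell_1$ norm is at most $4\gamma$, and its expected squared $\ell_2$ norm is at most $2\gamma$. So each of the two norms on the right has expectation at most $4\gamma$. By Cauchy–Schwarz, their expectations are also at most $\sqrt{2\gamma k/m}$ and $\sqrt{2\gamma k(\|q\|_2^2+1/m)/s}$, respectively. This gives the clipping bound.

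**Empirical risk minimization.** Condition on the training sample, and apply the argument above to the empirical loss vectors $\hat\ell_h\in[0,1]^k$. Returning to the true losses adds $2\max_h|\langle q,\hat\ell_h-\ell_h\rangle|$. By Lemma 9, its expectation is at most $K\chi\sqrt{\log(2|\mathcal F|)/n}$. $\square$

*Proof of Theorem 7(b).* Let $r=\lfloor k/2\rfloor$, $R=\{1,\dots,r\}$, $b=\gamma/4$ and $t=\min\{1,(sb)^{-1/2}\}$. Draw the levels as before, and put
$$o_j=b(1+t)^{2-J_j},\qquad\bar o=b(1+t)^2\le\gamma,\qquad\theta_j=\bar o-o_j.$$
The black box predicts $j$ on class $j+r$ with probability $o_j/(1+o_j)$, and makes no other mistakes.

Give class $j$ target mass proportional to $\theta_j$, and class $j+r$ mass proportional to $1+o_j$. A leftover class gets none. The normalizer is $r(1+\bar o)\le2r$. Every target probability is at most $1/r$, so $\chi^2\le k/r\le3$.

The predictions $j$ and $j+r$ have probabilities proportional to $\bar o$ and $1$. Thus the target predictions are independent of the levels. If $N_j$ held-out examples of class $j+r$ are misclassified, the likelihood of $J_j$ is $o_j^{N_j}(1+o_j)^{-s}$. Hence
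$$\frac{L_1^2}{L_0L_2}=\Big(1+\frac{bt^2}{(1+b(1+t))^2}\Big)^s\le e.$$
Let $\psi=\frac18\mathbf 1_R-\mathbf 1_H$. By Lemma 5 and Markov's inequality, any nonnegative rule has $\langle v,\psi\rangle\ge0$ with probability at least $7/8$.

The values of $\theta_j$ are $0$, $a:=bt(1+t)$ and $bt(2+t)\le2a$, so (5) holds. By Chebyshev's inequality, $\langle q,\psi\rangle\le-\delta a/8$ except with probability $16/(\delta^2r)$. For large $k_0$, this probability is at most $1/8$.

Take the loss difference $\Delta=\psi+(\delta a/16)\mathbf 1$. With probability at least $3/4$, the oracle returns $h_0$ and incurs excess risk at least $\delta a/16$. Since $a\ge\min\{b,\sqrt{b/s}\}$, some fixed choice of levels gives the claim. $\square$

## Appendix B. Concentration inequalities

**Lemma 9 (Hoeffding's inequality and its maximal form).** *Let $X$ be a sum of independent variables, the $i$th of which lies in an interval of length $c_i$. Suppose $\sum_ic_i^2\le\sigma^2$. Then, for $t\ge0$,*
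$$\mathbb P(X-\mathbb EX\ge t)\le e^{-2t^2/\sigma^2}.$$
*If $X_1,\dots,X_L$ are such sums, not necessarily independent of each other, then*
$$\mathbb E\max_l|X_l-\mathbb EX_l|\le\sigma\sqrt{\log(2L)/2}.$$
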